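\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\V{\mathcal{V}}
\def\cP{\mathcal{P}}
\def\eps{\varepsilon}
\def\TV{\mathrm{TV}}
\def\KL{D_{KL}}
\def\err{\mathrm{err}}

\title{Beyond the Pretraining Prior in Large Language Models:\\ Chain-of-Thought Bounds for Unseen Compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chain-of-Thought (CoT) prompts are believed to let Large Language Models (LLMs) combine skills that were acquired separately. Jiao, Lai, Lin, Ma, Qi and Sun formalized this in a model where each pretraining document follows one latent task, while a prompt calls for a different task at each step. Their error bound contains a prior-mismatch term and a pretraining term that is exponential in the context length. This leaves three questions: (1) \textit{Does their estimator execute compositions that are absent from pretraining?} (2) \textit{Can the mismatch term be removed without changing the corpus, the loss or the prompt?} (3) \textit{How much data does composition require?}

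We show that their bound is at least one for every unseen composition, and that their estimator can have error close to one. We then remove the mismatch term by changing only the attention mask. When documents are long enough to reveal their task, we obtain a much stronger guarantee for a class of two-layer Transformers whose width is linear in the context length. The pretraining error decays as the inverse square root of the number of tokens, with no exponential dependence on the context length. The ambiguity term needs no separation between compositions. The bound holds for all prompts and compositions simultaneously, and its pretraining term is minimax optimal up to a logarithmic factor.
\end{abstract}

\section{Introduction}
An LLM is trained to predict one token at a time and is afterwards directed by prompts. A few solved examples can select a task \citep{brown}, and examples that display intermediate steps can elicit multi-step reasoning \citep{wei}. A natural explanation is that the intermediate steps tell the model which familiar skills to apply, and in what order. A theory of this effect should cover orders that never occur in the training corpus.

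\citet{jiao} proposed a framework for this question. Each of $N$ documents of length $n$ is generated under a single task $\theta\in\Theta$. A prompt $\cP$ contains $m$ demonstrations of a composition $\bm\theta^\star\in\Theta^L$, followed by a query $\bm x$. Their main theorem concerns a Transformer $\hat p$ of width $\mathcal O(|\V|^{n+1})$ that minimizes the next-token loss over a vocabulary $\V$. It states that, with probability at least $1-\delta$, a response $\bm Y$ of length $r$ satisfies
\begin{align}\label{eq:old}
\big|\hat p(\bm Y\mid\cP)-q(\bm Y\mid\bm x,\bm\theta^\star)\big|
&\le \mathcal O\Big(\frac{|\V|^{n+2}r}{\sqrt[4]{Nn}}\Big)+\mathcal O\Big(\sqrt{\frac{r^2\ln(1/\delta)}{Nn}}\Big)+r\phi\notag\\
&\quad+\mathcal M\Delta_{\cP}+C'(e^{2n\phi}c_1\eps)^{mK}.
\end{align}
Here $\phi$ measures dependence across delimiters, $\eps$ measures the ambiguity of the demonstrations, and $c_1$ is a balance constant. The integer $K\le L$ is an assumed Hamming separation between compositions. The term $\mathcal M\Delta_\cP$ measures the mismatch between the pretraining prior and a prior over compositions.

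The mismatch term is the main obstacle. We show in Section~\ref{sec:causal} that the last two terms of \eqref{eq:old} sum to at least one whenever $\bm\theta^\star$ involves two different tasks. The pretraining term is a second obstacle, since it is informative only for a corpus of size exponential in $n$.

In this paper we remove both. Our main result, Theorem~\ref{thm:main}, has the form
\begin{equation}\label{eq:new}
\TV\big(\hat p(\cdot\mid\cP),\,q(\cdot\mid\bm x,\bm\theta^\star)\big)\le C\xi+\frac{\sqrt r\,\phi}{2}+r\big(e^{2r\phi+C\xi}\lambda\big)^{mK_0},
\qquad \xi=\sqrt{\frac{\log(2/(b_0\delta))}{Nk\,b_0}}.
\end{equation}
Here $k$ is the number of examples in a document, and $b_0$ is a probability floor for a \emph{single} example. Moreover $\lambda\le c_1\eps$, and $K_0>L$ when the steps have equal lengths. The corpus, the loss and the prompt are unchanged. The hypothesis class is smaller, and one attention mask is changed at inference.

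The bound \eqref{eq:new} requires documents long enough to reveal their task. Theorem~\ref{thm:step} removes the mismatch term without that requirement, using an unrestricted Transformer class. Both results assume that examples have a fixed, known layout of steps.

\subsection{Related Works}
\paragraph{Prompting from a Bayesian Perspective}
\citet{xie} explained in-context learning as inference of a latent task, and \citet{wies} and \citet{jiang} gave finite-prompt versions. \citet{hu} treated CoT together with pretraining error. In these analyses the posterior can only select among tasks supported by the pretraining prior. \citet{jiao} introduced a second prior in order to go beyond this support. Their approach is also presented by \citet[Section 6.5]{survey}.

\paragraph{Theory for Unseen Compositions}
The closest work is that of \citet{tong}. They observe that a posterior cannot select a task of prior probability zero. They then analyze an executor that calls the model on a separately extracted prompt for each step. Our masks share their idea of showing the model only the relevant part of each demonstration. Their subtasks are deterministic maps on a state, and their bound retains the discrepancy between the model and a Bayesian reference as a term for each step. We allow stochastic steps that depend on the whole example, and we bound the error of the trained model.

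\citet{abed} show that about $D\log(DT)$ random training compositions suffice to learn $D^T$ compositions. Their learner estimates each training task by maximum likelihood and tests the candidates step by step. It uses finite hypothesis classes, and needs either unboundedly many examples per task or a margin against every wrong hypothesis. \citet{liang} bound the risk of a chain by the risks of its steps, with training data supplied as individual transitions. Recombining learned modules by likelihood, as we do, was studied empirically by \citet{bakermans}.

\paragraph{Learning Mixtures of Sequences}
\citet{kausik} and \citet{lee} give clustering algorithms for mixtures of Markov chains. \citet{shekhtman} obtain a rate in the total number of tokens for maximum likelihood in a particular mixture of Markov chains. We need such a rate entrywise, for every near-minimizer of the next-token loss. We also need it under dependence that the fitted model ignores.

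\paragraph{Transformer Constructions}
Encoding a context by one softmax head and decoding it by a feed-forward layer follows \citet{kajitsuka} and \citet{jiao}. Our two-layer class uses the mixture-of-softmaxes output of \citet{yang}. Attention along one axis of a grid of tokens appears in \citet{ho}.

\paragraph{Summary of Research Gap}
To our knowledge, no earlier result in this latent-task model gives a nontrivial finite-sample bound for an unseen composition when the Transformer is pretrained on unlabeled single-task documents.

\subsection{Contributions}
\begin{itemize}
\item We sharpen \eqref{eq:old} for its own estimator, replacing $N^{-1/4}$ by $N^{-1/2}$ and $r\phi$ by $\sqrt r\phi/2$ (Theorem~\ref{thm:causal}). We also show that this estimator can fail to compose (Example~\ref{ex:fail}).
\item We remove the mismatch term by training the same class with a different mask (Theorem~\ref{thm:step}). The separation and regularity assumptions behind \eqref{eq:old} are not used.
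\item We prove \eqref{eq:new} (Theorem~\ref{thm:main}). The key step is that next-token training recovers every task at the rate available with task labels (Theorem~\ref{thm:recovery}).
\item We show that the rate $(Nkb_0)^{-1/2}$ cannot be improved, and that small $\lambda$ alone is insufficient for any learner (Propositions~\ref{prop:rate} and~\ref{prop:short}).
\end{itemize}

\subsection{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:setup} fix the architecture and the data model. Section~\ref{sec:pre} analyzes pretraining. Section~\ref{sec:causal} treats CoT under the usual causal mask, and Section~\ref{sec:cot} gives the bounds without prior mismatch. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
We write $[k]=\{1,\dots,k\}$ and use $\circ$ for concatenation. The letter $C$ denotes a universal constant whose value may change from line to line. For a law $P$ on strings, $P(\bm w)$ is the probability of beginning with $\bm w$, and $P(\bm t\mid\bm w)=P(\bm w\circ\bm t)/P(\bm w)$.

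Besides the total variation distance $\TV$ and the Kullback--Leibler divergence $\KL$, we use the Hellinger metric $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We rely on the standard inequalities
\begin{equation}\label{eq:standard}
\TV(P,Q)^2\le\tfrac12\KL(P\|Q),\qquad
\big(\sqrt{P(A)}-\sqrt{Q(A)}\big)^2\le H(P,Q)^2\le\KL(P\|Q),
\end{equation}
where $A$ is any event.

\subsection{Transformer}
A \emph{mask} assigns to each position $u\in[n]$ a nonempty set $I(u)\subseteq[u]$ of visible positions. Its matrix has $M_{u',u}=0$ for $u'\in I(u)$ and $M_{u',u}=-\infty$ otherwise. The \emph{causal mask} is $I(u)=[u]$.

\begin{definition}[Transformers]
A layer applies the attention map
\[
\bm Z\mapsto\bm Z+\sum_h\bm W_h^{(O)}\bm W_h^{(V)}\bm Z\,\sigma_S\big[(\bm W_h^{(K)}\bm Z)^\top\bm W_h^{(Q)}\bm Z+\bm M\big],
\]
and then applies $\bm z\mapsto\bm z+\bm W^{(2)}\sigma_R(\bm W^{(1)}\bm z+\bm b^{(1)})+\bm b^{(2)}$ to each column. Here $\sigma_S$ is the column-wise softmax and $\sigma_R$ is the ReLU. A Transformer is a composition of layers followed by a linear map and a softmax. Its depth is the number of layers. Its width is the largest of its embedding dimension, total head size and hidden dimension.
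\end{definition}

Tokens are represented by arbitrary distinct vectors in $\R^d$. We append zero coordinates as working space, and the positional encoding writes $(1,u)$ into two of them.

\section{Setup}\label{sec:setup}
Let $\V$ be the set of ordinary tokens, with $|\V|\ge2$. A \emph{block}, or example, is a string
\[
\bm z=\bm x\circ\bm y_1\circ\dots\circ\bm y_L\in\V^\ell .
\]
The query $\bm x$ has length $r_0\ge1$ and is called step $0$. Step $j$ has length $r_j\ge1$, and the response has length $r=r_1+\dots+r_L$. These lengths are fixed.

A document consists of $k$ blocks, each preceded by a separator (\texttt{<SOS>} or a delimiter), so that $n=k(\ell+1)$. Separators occur with probability one, as in the prompt likelihoods of \citet{jiao}, and are not predicted.

\paragraph{Latent Task Sampling:} Each document independently draws a task from a positive prior $q(\theta)$ on a set $\Theta$ of finite size $S\ge2$. We write $c=\max_{\theta,\theta'}q(\theta)/q(\theta')$.

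\paragraph{Document Generation:} All tokens of the document are drawn from positive kernels $q(\bm t\mid\text{history},\theta)$ under this one task. The task is not observed. We denote the law of the first block by $P_\theta$.

\medskip
The following assumption of \citet{jiao} is in force throughout.
\begin{assumption}[Nearly Markov]\label{ass:markov}
There is $\phi\ge0$ such that, for every task $\theta$, sequence $\bm h$ of fewer than $k$ complete blocks, proper block prefix $\bm w$ and token $\bm t$,
\[
\big|\log q(\bm t\mid\bm h\circ\bm w,\theta)-\log P_\theta(\bm t\mid\bm w)\big|\le\phi .
\]
\end{assumption}

A \emph{prompt} $\cP$ consists of $m\in[k-1]$ blocks $\bm x^{(i)}\circ\bm y^{(i)}_1\circ\dots\circ\bm y_L^{(i)}$ and a query $\bm x$, with separators. Prompts are arbitrary and need not be random. For $\bm\theta=(\theta_1,\dots,\theta_L)\in\Theta^L$, the target law and the error of a predictor $p$ are
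\[
q(\bm Y\mid\bm x,\bm\theta)=\prod_{j=1}^LP_{\theta_j}(\bm y_j\mid\bm x\circ\bm y_{\prec j}),\qquad
\err(p;\cP,\bm\theta)=\TV\big(p(\cdot\mid\cP),\,q(\cdot\mid\bm x,\bm\theta)\big).
\]
This error bounds the left side of \eqref{eq:old} for every $\bm Y$. We call $\bm\theta$ \emph{unseen} if its coordinates are not all equal.

\begin{definition}[Ambiguity Coefficients]
For a block prefix $\bm w$, let $q(\theta\mid\bm w)\propto q(\theta)P_\theta(\bm w)$. Given $\cP$ and $\bm\theta$, define
\[
\eps=\max_{i\in[m],\,j\in[L]}\sum_{\theta\ne\theta_j}\frac{q(\theta\mid\bm x^{(i)}\circ\bm y^{(i)}_{\preceq j})}{q(\theta_j\mid\bm x^{(i)}\circ\bm y^{(i)}_{\preceq j})},\qquad
\lambda=\max_{i\in[m],\,j\in[L]}\sum_{\theta\ne\theta_j}\frac{P_\theta(\bm y^{(i)}_j\mid\bm x^{(i)}\circ\bm y^{(i)}_{\prec j})}{P_{\theta_j}(\bm y^{(i)}_j\mid\bm x^{(i)}\circ\bm y^{(i)}_{\prec j})}.
\]
\end{definition}

For the composition $\bm\theta^\star$ of \citet{jiao}, $\eps$ is the coefficient in \eqref{eq:old}. Their constant $c_1$ bounds all ratios $q(\theta\mid\bm w)/q(\theta'\mid\bm w)$ with $\bm w=\bm x^{(i)}\circ\bm y^{(i)}_{\prec j}$. Bayes' rule therefore gives $\lambda\le c_1\eps$.

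The gap between these two quantities matters. If $L\ge2$, one of the ratios for $j=2$ is at least $1/\eps$, so $c_1\eps\ge1$. In contrast, $\lambda$ and $c\eps$ can both be arbitrarily small, as Example~\ref{ex:fail} shows.

\section{Pretraining via Auto-Regression}\label{sec:pre}
Given documents $\bm d^{(1)},\dots,\bm d^{(N)}$, the next-token loss of a predictor is
\[
\mathcal L(p)=-\sum_{i=1}^N\ \sum_{u\text{ ordinary}}\log p\big(\bm d^{(i)}_u\mid\bm d^{(i)}_{\prec u}\big).
\]
A \emph{near-minimizer} over a class is any member whose loss is within $1$ of the infimum. Our results hold for every near-minimizer, and hence for exact minimizers when they exist.

\subsection{Unrestricted Transformers}
\begin{definition}[Step-Causal Mask]
Suppose that position $u$ predicts a token of step $j$. Then $I(u)$ consists of the positions $u'\le u$ that hold a separator or a token of one of the steps $0,\dots,j$, in any block. At the last position of a block, $I(u)=[u]$.
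\end{definition}

Let $I$ be the causal or the step-causal mask. Let $\mathcal T_I$ be the class of all depth-one Transformers with mask $I$ and width $d+C|\V|^{k\ell}$. Let $q_I$ be the predictor whose output at position $u$ is the conditional law, under $q$, of the next token given the tokens in $I(u)$. For the causal mask, $q_I=q$. Finally, let $b=\min_{\bm d}q(\bm d)$. This is the probability floor on which the constants in \eqref{eq:old} depend.

\begin{theorem}\label{thm:table}
Let $\hat p$ be a near-minimizer over $\mathcal T_I$. With probability at least $1-\delta$, every prompt satisfies
\[
\TV\big(\hat p(\cdot\mid\cP),\,q_I(\cdot\mid\cP)\big)\le C\zeta,\qquad \zeta:=\sqrt{\frac{\log(4/(b\delta))}{Nb}}.
\]
\end{theorem}

\subsection{Routed Transformers}
Since $b\le|\V|^{-k\ell}$, Theorem~\ref{thm:table} is still exponential in the context length. To avoid this we share parameters across blocks. Fix a number $b_0>0$ such that
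\[
q(\theta)\,q(\bm z\mid\bm h,\theta)\ge b_0
\]
for every task $\theta$, block $\bm z$ and possibly empty sequence $\bm h$ of earlier blocks. By Assumption~\ref{ass:markov}, one may take $b_0=e^{-\ell\phi}\min_{\theta,\bm z}q(\theta)P_\theta(\bm z)$, which does not involve $k$. Note that $S|\V|^\ell\le1/b_0$.

Put $\Lambda=\log(2/b_0)$. Let $\mathcal G$ be the set of laws on $\V^\ell$ whose entries are all at least $b_0/2$.

\begin{definition}[Routed Predictor]
Let $g=(g_1,\dots,g_S)\in\mathcal G^S$; we call the $g_s$ \emph{experts}. Let $\bm w_u$ be the part of the current block up to and including position $u$. Set $e_s(u)=-\log g_s(\bm d_u\mid\bm w_{u-1})$ at ordinary positions and $e_s(u)=0$ at separators. For a mask $I$, the output at position $u$ is
\begin{equation}\label{eq:routed}
p_g^I(\bm t\mid\bm d_{\preceq u})=\sum_{s=1}^S\omega_s(u)\,g_s(\bm t\mid\bm w_u),\qquad
\omega_s(u)\propto\exp\Big(-\frac{u}{|I(u)|}\sum_{u'\in I(u)}e_s(u')\Big),
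\end{equation}
where the weights $\omega_s(u)$ sum to one.
\end{definition}

\begin{proposition}\label{prop:realize}
The predictor $p_g^I$ is computed exactly by a Transformer of depth two and width $d+\mathcal O(n|\V|^\ell+nS+S|\V|)$, whose final softmax ranges over $[S]\times\V$ and is summed over $[S]$. The first layer attends within the current block, and the second uses the mask $I$. The weights do not depend on $I$.
\end{proposition}

Pretraining uses the causal mask in the second layer and optimizes over $g\in\mathcal G^S$. The predictions in \eqref{eq:routed} then telescope. A document with blocks $\bm z_1,\dots,\bm z_k$ receives probability
\begin{equation}\label{eq:mixture}
\frac1S\sum_{s=1}^S\prod_{a=1}^kg_s(\bm z_a).
\end{equation}
Let $\kappa=\min_{\theta\ne\theta'}H(P_\theta,P_{\theta'})^2$. The next assumption says that a document is long enough to reveal its task.

\begin{assumption}[Revealing Documents]\label{ass:long}
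We have $\kappa>0$ and, for a sufficiently large universal constant $C_0$,
\[
k\ge C_0\Big(\frac{c\Lambda}{\kappa}\Big)^2\log\frac{NS}{\delta},\qquad
\ell\phi\le\frac{\kappa}{C_0c\Lambda},\qquad
N\ge C_0\Big(\frac{c}{\kappa b_0}\Big)^2\log\frac{2}{b_0\delta}.
\]
\end{assumption}

The required $k$ is polylogarithmic in $1/b_0$. A single document may therefore be far too short to estimate its own task. The second condition follows from the first when $n\phi\le1$, a regime in which the factor $e^{2n\phi}$ in \eqref{eq:old} stays bounded.

\begin{theorem}\label{thm:recovery}
Suppose Assumptions~\ref{ass:markov} and~\ref{ass:long} hold. Let $\hat g$ be a near-minimizer over $\mathcal G^S$, and let $\xi$ be as in \eqref{eq:new}. With probability at least $1-\delta$, the experts can be indexed by $\Theta$ so that
\[
\Big|\log\frac{\hat g_\theta(\bm t\mid\bm w)}{P_\theta(\bm t\mid\bm w)}\Big|\le\phi+C\,2^{-(\ell-o)/2}\,\xi
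\]
for all $\theta\in\Theta$, $o\in[\ell]$, $\bm w\in\V^{o-1}$ and $\bm t\in\V$.
\end{theorem}

The estimate is uniform in $\bm w$. This is needed because a composition applies one task to prefixes produced by other tasks. Note also that $\phi$ appears with coefficient one and is not amplified by $1/b_0$. The proofs for this section are in Appendices~\ref{app:memory} and~\ref{app:pre}.

\section{Chain-of-Thought under the Causal Mask}\label{sec:causal}
We first revisit the estimator in \eqref{eq:old}. As in \citet{jiao}, regard the pretraining prior as a law on $\Theta^L$ supported on constant sequences. Let $\tilde q$ be another prior on $\Theta^L$. The two priors share a likelihood $q(\cP\mid\bm\theta)\in[0,1]$, which agrees with the pretraining likelihood on constant sequences. The quantities in \eqref{eq:old} are
\[
\mathcal M=\max\{q(\cP)^{-1},\tilde q(\cP)^{-1}\},\qquad
\Delta_\cP=\sum_{\bm\theta:\,q(\cP\mid\bm\theta)>0}|q(\bm\theta)-\tilde q(\bm\theta)|.
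\]

\begin{theorem}\label{thm:causal}
Let $\hat p$ be a near-minimizer over $\mathcal T_I$ with the causal mask. With probability at least $1-\delta$, all $\cP$ and $\bm\theta$ satisfy
\[
\err(\hat p;\cP,\bm\theta)\le C\zeta+\tfrac12\sqrt r\,\phi+1-q(\bm\theta\mid\cP).
\]
Moreover, for every $\tilde q$ with $\tilde q(\cP)>0$,
\begin{equation}\label{eq:vacuous}
1-q(\bm\theta\mid\cP)\le\mathcal M\Delta_\cP+1-\tilde q(\bm\theta\mid\cP).
\end{equation}
\end{theorem}

\paragraph{Comparison with the earlier bound}
\citet{jiao} derive the last term of \eqref{eq:old} as an upper bound on $1-\tilde q(\bm\theta^\star\mid\cP)$. By \eqref{eq:vacuous}, our term $1-q(\bm\theta^\star\mid\cP)$ is thus at most the sum of their last two terms. For an unseen composition, $q(\bm\theta^\star\mid\cP)=0$. Their last two terms then sum to at least one, however $\tilde q$ is chosen.

\paragraph{Limitation}
No sharper analysis of this estimator can repair the problem.

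\begin{example}\label{ex:fail}
Let $\Theta=\V=\{0,1\}$ with the uniform prior, and let $0<a<1/3$. Given $\theta$, blocks are independent and consist of three independent bits. The query is a fair bit, $y_1=\theta$ with probability $1-a$, and $y_2=\theta$ with probability $1-a^2$.

Let every demonstration have response $(0,1)$, and take $\bm\theta=(0,1)$. Then $\phi=0$, $c=1$ and $\eps=\lambda=a/(1-a)$. The target gives the response $(0,1)$ probability at least $1-2a$. Each single task gives it probability at most $a$, and hence so does $q(\cdot\mid\cP)$. By Theorem~\ref{thm:table}, with probability at least $1-\delta$,
\[
\err(\hat p;\cP,\bm\theta)\ge1-3a-C\zeta\qquad\text{for every }m.
\]
\end{example}

\section{Chain-of-Thought without Prior Mismatch}\label{sec:cot}
The causal estimator fails because it pools the evidence of all steps into one posterior. Under the step-causal mask, the posterior used at step $j$ sees the demonstrations only up to step $j$. This is exactly the information that $\eps$ describes.

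\begin{theorem}\label{thm:step}
Suppose Assumption~\ref{ass:markov} holds. Let $\hat p$ be a near-minimizer over $\mathcal T_I$ with the step-causal mask. With probability at least $1-\delta$, all prompts $\cP$ and all $\bm\theta\in\Theta^L$ satisfy
\[
\err(\hat p;\cP,\bm\theta)\le C\sqrt{\frac{\log(4/(b\delta))}{Nb}}+\frac{\sqrt r\,\phi}{2}+B_{\bm x,\bm\theta}\,\big(e^{2\ell\phi}c\,\eps\big)^m .
\]
The constant $B_{\bm x,\bm\theta}=\sum_{j=1}^L\max_{\theta,\bm y_{\prec j}}q(\theta\mid\bm x\circ\bm y_{\prec j})/q(\theta_j\mid\bm x\circ\bm y_{\prec j})$ does not depend on $m$, $k$ or $N$.
\end{theorem}

Here the same mask is used in training and at inference. In Example~\ref{ex:fail} the bound is $C\zeta+a^{-1}(a/(1-a))^m$, while the causal estimator has error at least $1-3a-C\zeta$.

Two weaknesses remain. The floor $b$ is exponentially small in $n$. In addition, $\eps$ is small for an unseen composition only if each change of task outweighs the evidence of the earlier steps. Routed Transformers avoid both.

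\begin{definition}[Aligned Mask]
Suppose that position $u$ predicts a token of step $j\ge1$ in block $a\ge2$. Then $I(u)$ consists of the positions of step $j$ in blocks $1,\dots,a-1$. At all other positions, $I(u)=[u]$.
\end{definition}

\begin{theorem}[Main Result]\label{thm:main}
Suppose Assumptions~\ref{ass:markov} and~\ref{ass:long} hold. Let $\hat g$ be a near-minimizer over $\mathcal G^S$ under the causal mask. Let $\hat p$ be the same Transformer evaluated with the aligned mask in its second layer. Put
\[
\xi=\sqrt{\frac{\log(2/(b_0\delta))}{Nk\,b_0}},\qquad K_0=\frac{\ell}{\max_{j\in[L]}r_j}.
\]
With probability at least $1-\delta$, all prompts $\cP$ and all $\bm\theta\in\Theta^L$ satisfy
\[
\err(\hat p;\cP,\bm\theta)\le C\xi+\frac{\sqrt r\,\phi}{2}+r\big(e^{2r\phi+C\xi}\,\lambda\big)^{mK_0}.
\]
\end{theorem}

The proofs of Theorems~\ref{thm:causal}, \ref{thm:step} and~\ref{thm:main} are in Appendix~\ref{app:cot}.

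\paragraph{Comparison with the earlier bound}
The table compares the guarantees. It omits logarithmic factors, the token dimension $d$ and the prefactors of the ambiguity terms.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
 & Bound \eqref{eq:old} & Theorem~\ref{thm:step} & Theorem~\ref{thm:main}\\
\hline
Prior mismatch & $\mathcal M\Delta_\cP$ & none & none\\
Pretraining & $|\V|^{n+2}r(Nn)^{-1/4}$ & $(Nb)^{-1/2}$ & $(Nkb_0)^{-1/2}$\\
Dependence & $r\phi$ & $\sqrt r\phi/2$ & $\sqrt r\phi/2$\\
Ambiguity & $(e^{2n\phi}c_1\eps)^{mK}$ & $(e^{2\ell\phi}c\eps)^m$ & $(e^{2r\phi+C\xi}\lambda)^{mK_0}$\\
Width & $|\V|^{n+1}$ & $|\V|^{k\ell}$ & $n|\V|^\ell+nS+S|\V|$\\
\hline
\end{tabular}
\end{center}

For steps of equal length, $K_0>L\ge K$. The exponent in Theorem~\ref{thm:main} then exceeds every exponent available in \eqref{eq:old}, although no separation between compositions is assumed. The gain comes from the normalization of attention. When fewer positions are visible, each receives more weight, and the choice of expert becomes sharper.

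\subsection{More Discussions}
In the next two results, a learner is any possibly randomized map from the corpus and the prompt to a law on responses. Both are proved in Appendix~\ref{app:lower}.

\begin{proposition}[Optimality of the Rate]\label{prop:rate}
Let $|\V|=S=L=2$, $r_2\ge2$ and $b_0=2^{-\ell-4}$. For all $N$, $k$ and $m\in[k-1]$, there are a prompt $\cP$, an unseen $\bm\theta$ and a finite family of models with the following properties. Every model in the family has floor $b_0$, $\phi=0$, $c=1$, $\kappa\ge1/4$ and $\lambda\le1/2$. For every learner, even one given the task labels, some model in the family satisfies
\[
\E\,\err(\hat p;\cP,\bm\theta)\ge\tfrac1{120}\min\big\{1,(Nkb_0)^{-1/2}\big\}.
\]
\end{proposition}

Thus the first term of Theorem~\ref{thm:main} is optimal up to a logarithmic factor. In particular, exponential dependence on the length of one block is unavoidable for general kernels.

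\begin{proposition}[Small $\lambda$ Is Not Enough]\label{prop:short}
For every $k\ge2$, $m\in[k-1]$ and $\lambda_0>0$, there are two models, a prompt $\cP$ and a target $\bm\theta$ with $\phi=0$, $c=2$ and $\lambda\le\lambda_0$, such that the following holds. For every $N$ and every learner, $\E\,\err(\hat p;\cP,\bm\theta)\ge1/4$ in one of the two models.
\end{proposition}

Hence Assumption~\ref{ass:long} cannot simply be deleted from Theorem~\ref{thm:main}. We do not claim that its three conditions are sharp.

\paragraph{Limitation}
Both new masks use known step boundaries, whereas \citet{jiao} let step lengths vary. Theorem~\ref{thm:main} uses a structured class that depends on $S$ and $b_0$. Its assumption allows $N$ to be at most exponential in $k$, so a larger corpus must be subsampled. Like \eqref{eq:old}, our results concern minimizers of the loss and do not address how to compute them.

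\appendix
\section{Appendices Structure}
Appendix~\ref{app:tech} collects two probabilistic lemmas, and Appendix~\ref{app:memory} gives the Transformer constructions. Appendix~\ref{app:pre} proves the pretraining theorems. Appendix~\ref{app:cot} derives the CoT bounds, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Technical Lemmas}\label{app:tech}
Part (a) of the first lemma is the square-root composition argument familiar from differential privacy \citep{drv,bun}.

\begin{lemma}\label{lem:chain}
Let $p$ and $p'$ be positive laws on strings of a fixed length.
\begin{itemize}
\item[(a)] Suppose $|\log p(\bm t\mid\bm w)-\log p'(\bm t\mid\bm w)|\le\eta_o$ whenever $\bm t$ is the $o$-th token. Then $\TV(p,p')\le\frac12(\sum_o\eta_o^2)^{1/2}$.
\item[(b)] Cut the string into consecutive pieces. Suppose the conditional laws of piece $j$, given any common past, are within $\alpha_j$ in total variation. Then $\TV(p,p')\le\sum_j\alpha_j$.
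\end{itemize}
\end{lemma}
\begin{proof}
(a) Fix $\bm w$, draw $\bm t\sim p(\cdot\mid\bm w)$, and put $X=\log(p'(\bm t\mid\bm w)/p(\bm t\mid\bm w))$. Hoeffding's lemma gives $0=\log\E e^X\le\E X+\eta_o^2/2$. The conditional divergence $-\E X$ is therefore at most $\eta_o^2/2$. Apply the chain rule and \eqref{eq:standard}.

(b) Couple the pieces optimally for as long as the two strings agree. The first disagreement occurs in piece $j$ with probability at most $\alpha_j$.
\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $X$ be a sum of finitely many adapted indicators. Let $\mu$ be the sum of their conditional means given the past. Suppose $\mu\ge\mu_0$ almost surely, where $\mu_0>0$ is deterministic. Then, for $0<\eta<1$,
\[
\Pr(|X-\mu|>\eta\mu)\le2e^{-\mu_0\eta^2/3}.
\]
\end{lemma}
\begin{proof}
Successive conditioning gives $\E\exp(tX-(e^t-1)\mu)\le1$ for every real $t$. On the event $X>(1+\eta)\mu$, take $t=\log(1+\eta)$. On the event $X<(1-\eta)\mu$, take $t=\log(1-\eta)$. In the two cases the exponent is at least
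\[
\mu\{(1\pm\eta)\log(1\pm\eta)\mp\eta\}\ge\mu_0\eta^2/3.
\]
Markov's inequality completes the proof.
\end{proof}

\section{Memorization}\label{app:memory}
For a mask $I$, a \emph{view} is a position $u$ together with a possible assignment of tokens to $I(u)$.

\begin{lemma}\label{lem:lookup}
Suppose there are $J$ views, and let $f$ be any vector-valued function of the view. One layer with one head and at most $J$ hidden units can write $f$ into unused coordinates. It uses one further unused coordinate and leaves all the others unchanged.
\end{lemma}
\begin{proof}
Choose a linear functional $\psi$ that takes distinct values on distinct tokens. Use the query $1$, the key $u'\log A$ and the value $\psi(\bm d_{u'})$, where $A>0$. At position $u$ the head writes
\[
\frac{\sum_{u'\in I(u)}A^{u'}\psi(\bm d_{u'})}{\sum_{u'\in I(u)}A^{u'}}
\]
into a spare coordinate. For two different views at $u$, the numerators differ by a nonzero polynomial in $A$. So for all but finitely many $A$, this coordinate and $u$ together determine the view.

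A generic linear combination $v$ of these two coordinates takes distinct values $v_1<\dots<v_J$ on the views. The piecewise linear interpolant of $f$ at these points is a constant plus a combination of the functions $\sigma_R(v-v_i)$, $i<J$, with vector coefficients. The feed-forward map computes this interpolant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
In the first layer, position $u$ sees its own block up to $u$, including the separator. There are at most $n|\V|^\ell$ views. By Lemma~\ref{lem:lookup}, this layer can write $e_s(u)$ for all $s$. At each position that makes a prediction, it can also write $\log g_s(\bm t\mid\bm w_u)$ for all $s$ and $\bm t$. Since $g_s\in\mathcal G$, we have $e_s(u)\in[0,\Lambda]$.

In the second layer, a head with zero keys and queries writes the averages
\[
\bar e_s=|I(u)|^{-1}\sum_{u'\in I(u)}e_s(u')\in[0,\Lambda]
\]
into $S$ unused coordinates. The feed-forward map multiplies them by $u$, using at most $2nS$ hidden units and the identity
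\[
u\,\bar e_s=\sum_{v=1}^n\big\{\sigma_R(\bar e_s+\Lambda(u-v))-\sigma_R(\Lambda(u-v))\big\}.
\]
The output map assigns the logit $-u\bar e_s+\log g_s(\bm t\mid\bm w_u)$ to the pair $(s,\bm t)$. Taking the softmax and summing over $s$ gives \eqref{eq:routed}. No weight depends on $I$.
\end{proof}

\section{Proofs for Pretraining}\label{app:pre}
\subsection{Proof of Theorem~\ref{thm:table}}
We may assume that $\zeta$ is below a small universal constant, since the claim is otherwise trivial. Both masks satisfy $u\in I(u)$, so the output of a depth-one Transformer is a function of the view. Conversely, there are at most $4|\V|^{k\ell}$ views. By Lemma~\ref{lem:lookup}, $\mathcal T_I$ realizes every assignment of positive next-token laws to views.

Number the ordinary tokens of a document by $\tau\in[k\ell]$. Consider a view $E$ from which token $\tau$ is predicted, and a value $\bm t$ of that token. The event $(E,\bm t)$ fixes at most $\tau$ ordinary tokens, so its probability is at least $b\,2^{k\ell-\tau}$. There are at most $\sum_\tau|\V|^\tau\le2/b$ such events.

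Let $N(E,\bm t)$ be the number of documents in which the event occurs. Put $\eta_\tau=\sqrt3\,2^{-(k\ell-\tau)/2}\zeta$. By Lemma~\ref{lem:chernoff} and a union bound, with probability at least $1-\delta$ every count has relative error at most $\eta_\tau$. The same then holds for $N(E)=\sum_{\bm t}N(E,\bm t)$. Hence the empirical kernel $\bar p(\bm t\mid E)=N(E,\bm t)/N(E)$ satisfies $|\log(\bar p/q_I)|\le C\eta_\tau$.

The excess loss of $\hat p$ equals
\[
\sum_EN(E)\,\KL\big(\bar p(\cdot\mid E)\,\|\,\hat p(\cdot\mid E)\big),
\]
and it is at most one. By \eqref{eq:standard},
\[
\Big|\sqrt{\hat p(\bm t\mid E)/\bar p(\bm t\mid E)}-1\Big|\le N(E,\bm t)^{-1/2}\le\eta_\tau .
\]
Thus $|\log(\hat p/q_I)|\le C\eta_\tau$ for every view and token. Since $\sum_\tau\eta_\tau^2\le6\zeta^2$, Lemma~\ref{lem:chain}(a) proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:recovery}}
Let $\vartheta_i$ be the task of document $i$, and let $N_\theta$ be the number of documents with task $\theta$. Let $f_i$ be the empirical law of the $k$ blocks of document $i$. Let $Q_{ia}$ be the conditional law of its $a$-th block, given $\vartheta_i$ and its earlier blocks. Define
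\[
\bar g_\theta=\frac1{N_\theta}\sum_{i:\vartheta_i=\theta}f_i,\qquad
\widetilde P_\theta=\frac1{kN_\theta}\sum_{i:\vartheta_i=\theta}\sum_{a=1}^kQ_{ia},\qquad
\gamma=\frac{\kappa}{200c}.
\]
Thus $\bar g$ is the estimator one would use if the tasks were observed. We will show that $\hat g$ is close to it. Constants denoted by $C$ do not depend on $C_0$. We use $\kappa\le2$, $c\ge1$ and $\Lambda\ge2$ without comment.

\paragraph{Step 1: Concentration.}
We claim that the following hold together with probability at least $1-\delta$.
\begin{itemize}
\item[(E1)] For all $\theta$, $\frac12Nq(\theta)\le N_\theta\le\frac32Nq(\theta)$.
\item[(E2)] For all $\theta$, $o\in[\ell]$ and $\bm w\in\V^o$, $|\bar g_\theta(\bm w)/\widetilde P_\theta(\bm w)-1|\le C2^{-(\ell-o)/2}\xi\le\frac12$.
\item[(E3)] For all $i$ and $\theta$, $|\langle f_i-P_{\vartheta_i},\log P_\theta\rangle|\le\gamma$.
\item[(E4)] For all $v\in[-\Lambda,0]^{\V^\ell}$, $\sum_i\big(|\langle f_i-P_{\vartheta_i},v\rangle|-\gamma\big)_+\le\Lambda|\V|^\ell$.
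\end{itemize}

By Lemma~\ref{lem:chernoff}, (E1) fails with probability at most $2Se^{-Nb_0/12}\le\delta/4$. Condition on tasks that satisfy (E1). For $\bm w\in\V^o$, the definition of $b_0$ gives
\begin{equation}\label{eq:mass}
N_\theta\widetilde P_\theta(\bm w)\ge\tfrac12Nb_0\,2^{\ell-o}.
\end{equation}
Apply Lemma~\ref{lem:chernoff} to the indicators that the blocks of task $\theta$ begin with $\bm w$, for which $\mu=kN_\theta\widetilde P_\theta(\bm w)$. There are at most $2/b_0$ pairs $(\theta,\bm w)$. Also $\xi\le C_0^{-1/2}\kappa/c$ by Assumption~\ref{ass:long}. So (E2) fails with probability at most $\delta/4$.

Next fix $v\in[-\Lambda,0]^{\V^\ell}$. Lemma~\ref{lem:chain}(a) gives $|\langle Q_{ia}-P_{\vartheta_i},v\rangle|\le\Lambda\sqrt\ell\phi/2\le\gamma/2$. The Azuma--Hoeffding inequality and the condition on $k$ then yield
\[
\Pr\big(|\langle f_i-P_{\vartheta_i},v\rangle|>\gamma\big)\le2e^{-k\gamma^2/(2\Lambda^2)}\le\rho:=\frac{\delta}{8NS}.
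\]
So (E3) fails with probability at most $\delta/8$.

The sum in (E4) is convex in $v$. It therefore suffices to check the $2^T$ vertices of the cube, where $T=|\V|^\ell$. Each summand is at most $\Lambda$, so a violation requires at least $T$ nonzero summands. The documents are independent, so (E4) fails with probability at most $2^T(N\rho)^T\le\delta/4$.

This proves the claim. The rest of the proof is deterministic.

\paragraph{Step 2: Every task has its own expert.}
Put
\[
F_i(g)=\frac1k\log\sum_{s}\exp\big(k\langle f_i,\log g_s\rangle\big),\qquad F=\sum_iF_i .
\]
By \eqref{eq:mixture}, the loss is $N\log S-kF(g)$. Therefore
\begin{equation}\label{eq:opt}
F(g)-F(\hat g)\le1/k\qquad\text{for all }g\in\mathcal G^S .
\end{equation}
Let $R_i=\sum_s(|\langle f_i-P_{\vartheta_i},\log\hat g_s\rangle|-\gamma)_+$. By (E4), $\sum_iR_i\le\Lambda S|\V|^\ell\le\Lambda/b_0$. Write $D_{\theta s}=\KL(P_\theta\|\hat g_s)$, and let $h_\theta$ be the entropy of $P_\theta$. If $\vartheta_i=\theta$, then
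\begin{equation}\label{eq:score}
\big|\langle f_i,\log\hat g_s\rangle+h_\theta+D_{\theta s}\big|\le\gamma+R_i\qquad\text{for all }s.
\end{equation}

Say that expert $s$ is \emph{attached} to $\theta$ if $D_{\theta s}<\kappa/4$. By \eqref{eq:standard} and the triangle inequality for $H$, no expert is attached to two tasks. We divide the tasks into three kinds.
\begin{itemize}
\item A task is \emph{missed} if $\min_sD_{\theta s}>\kappa/8$.
\item It is \emph{crowded} if it is not missed and has at least two attached experts.
\item Otherwise it is \emph{clean}. It then has exactly one attached expert $s(\theta)$, and $D_{\theta s(\theta)}\le\kappa/8$.
\end{itemize}
There are $S$ experts and $S$ tasks. Hence the number of crowded tasks is at most the number of missed tasks.

Suppose $\theta=\vartheta_i$ is clean. For $s\ne s(\theta)$, \eqref{eq:score} gives
\[
\langle f_i,\log\hat g_s-\log\hat g_{s(\theta)}\rangle\le-\kappa/8+2\gamma+2R_i\le-\kappa/16+2R_i .
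\]
The condition on $k$ gives $Se^{-k\kappa/16}\le1/N$. Since $\log(1+xe^y)\le x+y$ for $x,y\ge0$, we obtain
\begin{equation}\label{eq:clean}
F_i(\hat g)\le\langle f_i,\log\hat g_{s(\theta)}\rangle+2R_i+\frac1{kN}.
\end{equation}

Define a competitor $g'\in\mathcal G^S$, indexed by $\Theta$, by $g'_\theta=\hat g_{s(\theta)}$ for clean $\theta$ and $g'_\theta=P_\theta$ otherwise. We always have $F_i(g')\ge\langle f_i,\log g'_{\vartheta_i}\rangle$. If $\vartheta_i$ is clean, \eqref{eq:clean} gives
\[
F_i(g')-F_i(\hat g)\ge-2R_i-1/(kN).
\]
If it is not clean, then (E3), \eqref{eq:score} and $(\log S)/k\le\gamma$ give
\[
F_i(g')-F_i(\hat g)\ge\min_sD_{\vartheta_is}-3\gamma-R_i .
\]

Let $N'$ be the number of documents whose task is missed. By (E1), $N_\theta\le3cN_{\theta'}$ for all $\theta,\theta'$. So at most $3cN'$ documents have a crowded task. Summing over $i$ and using \eqref{eq:opt},
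\[
\frac{\kappa N'}{16}\le N'\Big(\frac\kappa8-3\gamma-9c\gamma\Big)\le\frac{2\Lambda}{b_0}+\frac2k\le\frac{3\Lambda}{b_0}.
\]
If some task were missed, then $N'\ge Nb_0/2$, and so $N\le96\Lambda/(\kappa b_0^2)$. This contradicts Assumption~\ref{ass:long}.

Hence no task is missed, and consequently none is crowded. All tasks are clean and $s(\cdot)$ is a bijection. We relabel the experts so that $s(\theta)=\theta$.

\paragraph{Step 3: A coarse entrywise bound.}
Since $\widetilde P_\theta\ge b_0$ entrywise, (E2) shows that $\bar g\in\mathcal G^S$. Also $F(\bar g)\ge\sum_\theta N_\theta\langle\bar g_\theta,\log\bar g_\theta\rangle$. Sum \eqref{eq:clean} over $i$ and apply \eqref{eq:opt} with $g=\bar g$. This gives
\begin{equation}\label{eq:kl}
\mathcal K:=\sum_\theta N_\theta\KL(\bar g_\theta\|\hat g_\theta)\le2\sum_iR_i+\frac2k\le\frac{3\Lambda}{b_0}.
\end{equation}
For $\bm w\in\V^o$, combining \eqref{eq:standard}, (E2) and \eqref{eq:mass} yields
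\begin{equation}\label{eq:entry}
\Big(\sqrt{\hat g_\theta(\bm w)/\bar g_\theta(\bm w)}-1\Big)^2\le\frac{\mathcal K}{N_\theta\bar g_\theta(\bm w)}\le\frac{4\mathcal K}{Nb_0\,2^{\ell-o}}.
\end{equation}
By Assumption~\ref{ass:long}, the right side is at most $1/4$. We now compare $\hat g_\theta$ with $\bar g_\theta$, then $\bar g_\theta$ with $\widetilde P_\theta$, and then $\widetilde P_\theta$ with $P_\theta$. For every block $\bm z$,
\[
\Big|\log\frac{\hat g_\theta(\bm z)}{P_\theta(\bm z)}\Big|\le C\sqrt{\frac{\Lambda}{Nb_0^2}}+C\xi+\ell\phi\le\gamma ,
\]
where the last inequality holds when $C_0$ is large enough.

\paragraph{Step 4: The sharp bound.}
The last display and (E3) show that, for every document $i$ and every $\theta'\ne\vartheta_i$,
\[
\langle f_i,\log\hat g_{\theta'}-\log\hat g_{\vartheta_i}\rangle\le-\KL(P_{\vartheta_i}\|P_{\theta'})+4\gamma\le-\kappa/16 .
\]
Hence \eqref{eq:clean} holds without the term $2R_i$. Repeating the derivation of \eqref{eq:kl} gives $\mathcal K\le2/k$. Inserting this into \eqref{eq:entry} and using (E2), we get
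\[
\big|\log\hat g_\theta(\bm w)-\log\widetilde P_\theta(\bm w)\big|\le C\,2^{-(\ell-o)/2}\xi\qquad\text{for all }\bm w\in\V^o .
\]
This is also true for the empty prefix.

A token kernel is a ratio of two consecutive prefix probabilities. The kernels of $\hat g_\theta$ and $\widetilde P_\theta$ therefore obey the same bound with a larger $C$. Finally, $\widetilde P_\theta(\bm t\mid\bm w)$ is a convex combination of the numbers $Q_{ia}(\bm t\mid\bm w)$ with $\vartheta_i=\theta$. By Assumption~\ref{ass:markov}, it lies within a factor $e^{\phi}$ of $P_\theta(\bm t\mid\bm w)$. \qed

\section{Proofs for Chain-of-Thought}\label{app:cot}
\begin{proof}[Proof of Theorem~\ref{thm:causal}]
For unseen $\bm\theta$ the first bound is trivial, so let $\bm\theta=(\theta,\dots,\theta)$. The law $q(\cdot\mid\cP)$ is a mixture that gives weight $q(\theta\mid\cP)$ to $q(\cdot\mid\cP,\theta)$. These two laws are therefore within $1-q(\theta\mid\cP)$ in total variation. By Assumption~\ref{ass:markov} and Lemma~\ref{lem:chain}(a), the second is within $\sqrt r\phi/2$ of the target. Theorem~\ref{thm:table} completes the first bound.

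For \eqref{eq:vacuous}, define $A(\bm\theta)=q(\bm\theta)q(\cP\mid\bm\theta)$ and $\tilde A(\bm\theta)=\tilde q(\bm\theta)q(\cP\mid\bm\theta)$. Their total masses are $q(\cP)$ and $\tilde q(\cP)$, and $\|A-\tilde A\|_1\le\Delta_\cP$. Hence
\[
\tilde q(\bm\theta\mid\cP)-q(\bm\theta\mid\cP)\le\frac12\Big\|\frac{A}{q(\cP)}-\frac{\tilde A}{\tilde q(\cP)}\Big\|_1
\le\frac{\|A-\tilde A\|_1+|q(\cP)-\tilde q(\cP)|}{2q(\cP)}\le\mathcal M\Delta_\cP .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
By Theorem~\ref{thm:table}, it suffices to bound $\err(q_I;\cP,\bm\theta)$. Put $\bm w_{ij}=\bm x^{(i)}\circ\bm y^{(i)}_{\preceq j}$. For $\bm w=\bm x\circ\bm y_{\prec j}$, let $E_j(\bm w)$ be the following event for a random document: block $i$ begins with $\bm w_{ij}$ for each $i\in[m]$, and block $m+1$ begins with $\bm w$.

During step $j$ of the response, the visible set grows only by the tokens just generated. The chain rule therefore gives
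\[
q_I(\bm y_j\mid\cP\circ\bm y_{\prec j})=q(\bm y_j\mid E_j(\bm w)).
\]

Define an intermediate response law $p^\circ$ by $p^\circ(\bm y_j\mid\bm w)=q(\bm y_j\mid E_j(\bm w),\theta_j)$. Each of its token kernels in step $j$ is an average, over the hidden tokens of the earlier blocks, of kernels $q(\cdot\mid\text{history},\theta_j)$. It thus lies within a factor $e^\phi$ of the corresponding kernel of $P_{\theta_j}$. By Lemma~\ref{lem:chain}(a), $p^\circ$ is within $\sqrt r\phi/2$ of the target.

It remains to compare $q_I$ with $p^\circ$. Their laws for step $j$ differ by at most $1-q(\theta_j\mid E_j(\bm w))$ in total variation. Apply Assumption~\ref{ass:markov} to blocks $2,\dots,m+1$ in turn. It shows that $q(E_j(\bm w)\mid\theta)$ lies within a factor $e^{m\ell\phi}$ of $P_\theta(\bm w)\prod_iP_\theta(\bm w_{ij})$. Consequently,
\begin{align*}
1-q(\theta_j\mid E_j(\bm w))
&\le e^{2m\ell\phi}\sum_{\theta\ne\theta_j}\frac{q(\theta\mid\bm w)}{q(\theta_j\mid\bm w)}\prod_{i=1}^m\frac{P_\theta(\bm w_{ij})}{P_{\theta_j}(\bm w_{ij})}\\
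&\le e^{2m\ell\phi}\Big(\max_\theta\frac{q(\theta\mid\bm w)}{q(\theta_j\mid\bm w)}\Big)\prod_{i=1}^m\Big(c\sum_{\theta\ne\theta_j}\frac{q(\theta\mid\bm w_{ij})}{q(\theta_j\mid\bm w_{ij})}\Big).
\end{align*}
The last product is at most $(c\eps)^m$. Summing over $j$ by Lemma~\ref{lem:chain}(b) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Theorem~\ref{thm:recovery}, which does not depend on $\cP$ or $\bm\theta$. Define
\[
p^\circ(\bm Y)=\prod_j\hat g_{\theta_j}(\bm y_j\mid\bm x\circ\bm y_{\prec j}).
\]
By Lemma~\ref{lem:chain}(a) and the triangle inequality in $\R^r$,
\[
\TV\big(p^\circ,q(\cdot\mid\bm x,\bm\theta)\big)\le\frac12\Big(\sum_{o=r_0+1}^{\ell}\big(\phi+C2^{-(\ell-o)/2}\xi\big)^2\Big)^{1/2}\le\frac{\sqrt r\phi}{2}+C\xi .
\]

Next fix a step $j$ and put
\[
\rho_{i\theta}=\frac{\hat g_\theta(\bm y_j^{(i)}\mid\bm x^{(i)}\circ\bm y^{(i)}_{\prec j})}{\hat g_{\theta_j}(\bm y_j^{(i)}\mid\bm x^{(i)}\circ\bm y^{(i)}_{\prec j})}.
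\]
Sum the bound of Theorem~\ref{thm:recovery} over the tokens of the step, in both the numerator and the denominator. This gives $\sum_{\theta\ne\theta_j}\rho_{i\theta}\le\hat\lambda:=e^{2r\phi+C\xi}\lambda$. We may assume $\hat\lambda\le1$, since the theorem is otherwise trivial.

Let position $u$ predict a token of step $j$ of the response. Under the aligned mask, $|I(u)|=mr_j$, while $u\ge m\ell$. So $K_u:=u/|I(u)|\ge K_0\ge1$. By \eqref{eq:routed},
\[
1-\omega_{\theta_j}(u)\le\sum_{\theta\ne\theta_j}\Big(\prod_{i=1}^m\rho_{i\theta}\Big)^{K_u}
\le\Big(\prod_{i=1}^m\sum_{\theta\ne\theta_j}\rho_{i\theta}\Big)^{K_u}\le\hat\lambda^{mK_0}.
\]
Each token kernel of $\hat p(\cdot\mid\cP)$ is thus within $\hat\lambda^{mK_0}$ of the corresponding kernel of $p^\circ$ in total variation. Lemma~\ref{lem:chain}(b) gives $\TV(\hat p(\cdot\mid\cP),p^\circ)\le r\hat\lambda^{mK_0}$, and the theorem follows.
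\end{proof}

\section{More Discussions}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:rate}]
We use Assouad's method. Let $\Theta=\V=\{0,1\}$ with the uniform prior, and let blocks be independent given the task. Put
\[
\eta=\min\{1/8,(768Nkb_0)^{-1/2}\}.
\]
The models are indexed by signs $\sigma_{\bm w}\in\{\pm1\}$, one for each $\bm w\in\{0,1\}^{\ell-1}$. A block is generated as follows.
\begin{itemize}
\item The first token of each of steps $1$ and $2$ equals $\theta$ with probability $3/4$, independently.
\item Under task $1$, the last token equals $1$ with probability $\frac12+\eta\sigma_{\bm w}$, where $\bm w$ is the preceding part of the block.
\item All other tokens are independent fair bits.
\end{itemize}
Then $q(\theta)P_\theta(\bm z)\ge\frac3{32}2^{-\ell}\ge b_0$, and $\frac12P_1(\bm w)\le\frac94 2^{-\ell}=36b_0$. The first token of step $1$ gives $\kappa\ge2-\sqrt3>1/4$.

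Take $\bm\theta=(0,1)$ and any query $\bm x$. Take demonstrations whose two steps begin with $0$ and $1$, respectively. Then $\lambda\le\frac13\cdot\frac43<\frac12$ in every model.

Identify each response with the block that it completes. Let $\nu$ be the law of $\bm w$ under the target; it does not depend on $\sigma$. The target probabilities of $\bm w\circ1$ and $\bm w\circ0$ differ by $2\eta\sigma_{\bm w}\nu(\bm w)$. Let $\hat\sigma_{\bm w}$ be the sign of the corresponding difference under $\hat p$, with ties resolved as $+1$. Then
\[
\err(\hat p;\cP,\bm\theta)\ge\eta\sum_{\bm w}\nu(\bm w)\,\mathbf 1\{\hat\sigma_{\bm w}\ne\sigma_{\bm w}\}.
\]
If two sign vectors differ only at $\bm w$, the divergence between their labeled corpora is
\[
Nk\cdot\tfrac12P_1(\bm w)\cdot2\eta\log\frac{1+2\eta}{1-2\eta}\le Nk\cdot36b_0\cdot\tfrac{32}{3}\eta^2\le\tfrac12 .
\]
By \eqref{eq:standard}, their total variation distance is at most $1/2$. For uniformly random $\sigma$, each sign is therefore estimated wrongly with probability at least $1/4$. The average error is at least $\eta/4$, which proves the claim.
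\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
We match moments at Chebyshev nodes. Let $\V=\{0,1\}$, $L=1$, $r_0=2$ and $r_1=1$. Let $\Theta=\{0,\dots,k+1\}$, with prior proportional to $(\frac12,1,\dots,1,\frac12)$. For $0<a\le1/8$, put
\[
v_\theta=a+\frac18\Big(1-\cos\frac{\pi\theta}{k+1}\Big).
\]
In model $\sigma\in\{0,1\}$, blocks are independent given $\theta$ and have the following law:
\[
\begin{array}{c|cccc}
\bm x&00&01&10&11\\\hline
P_\theta(\bm x)&v_\theta&\frac12-v_\theta&\frac14&\frac14\\[2pt]
P_\theta(y=1\mid\bm x)&\frac{a}{2v_\theta}&\frac12&\frac12&\frac12+\frac14(-1)^{\theta+\sigma}
\end{array}
\]
Blocks with $\bm x\ne11$ have probabilities that are affine in $v_\theta$. Given $\theta$, a document therefore has probability $\psi(v_\theta)\chi((-1)^{\theta+\sigma})$. Here $\psi$ is a polynomial of degree at most $k$, and the functions $\psi$ and $\chi$ depend only on the document.

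For $0\le j\le k$, the sum $\sum_\theta(-1)^\theta q(\theta)\cos\frac{\pi j\theta}{k+1}$ is proportional to
\[
\sum_{\theta=0}^{2k+1}\cos\frac{\pi(k+1+j)\theta}{k+1}=0 .
\]
The function $\theta\mapsto\psi(v_\theta)$ is a linear combination of these $k+1$ cosines. Hence the sums of $q(\theta)\psi(v_\theta)$ over even and over odd $\theta$ have a common value $A$. The document has probability $A(\chi(1)+\chi(-1))$ in both models. So the two corpora have the same law for every $N$.

Let every demonstration be $00\circ1$, let the query be $11$, and take $\theta_1=0$. Then $\lambda=\sum_{\theta\ge1}a/v_\theta$, which is at most $\lambda_0$ for small $a$. The two targets are Bernoulli laws with means $3/4$ and $1/4$, at total variation distance $1/2$. By the triangle inequality, the expected errors in the two models sum to at least $1/2$.
\end{proof}

\end{document}
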